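# Near-Optimal Coresets for Sets Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *sets-$k$-means* problem we are given $n$ sets of $m$ points in $\mathbb R^d$ and choose $k$ centers. Each set pays the squared distance from its closest point to the centers. An *$\varepsilon$-coreset* is a weighted subfamily that preserves the total payment up to a factor of $1\pm\varepsilon$ for every choice of centers. Jubran, Tukan, Maalouf and Feldman gave a coreset of size $O(m^2d^2k^{m+4}\varepsilon^{-2}\log^2 n)$.

We prove that for $k\ge3$, $m\ge2$, small $\varepsilon$ and large $n$, the optimal size in unrestricted dimension is
$$\binom{k+m}{m}\cdot\frac{\min\{\sqrt k,\varepsilon^{-2}\}}{\varepsilon^2}\cdot\log n,$$
up to a factor of $(m\log(k/\varepsilon))^{O(1)}$. The upper bound is independent of $d$, and polynomial in $m$ for fixed $k$. The factor $\log n$ is necessary already for pairs on a line and two centers. For one center, $\tilde O(m/\varepsilon^2)$ sets suffice for every $n$ and $d$. The results extend to all powers of distances, and the upper bounds also to M-estimators.

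## 1 Introduction

The $k$-means objective charges every input point its squared distance to the nearest of $k$ centers. Often a record has several locations, and serving any one of them is enough. A customer, for example, may use a shop near home or near work.

**Sets clustering.** Jubran et al. (2020) model such data as a family $\mathcal P$ of $n$ sets of $m$ points each. The cost of a set $C$ of $k$ centers is
$$\sum_{P\in\mathcal P}\ \min_{p\in P,\,c\in C}\|p-c\|^z .$$
The case $z=2$ is sets-$k$-means, and $z=1$ is sets-$k$-median. We ask how many weighted members of $\mathcal P$ are needed to approximate this cost for every $C$.

### 1.1 Why is it Hard?

**Isolation.** Take all $m$-subsets of $k+m$ points. Centers on the complement of one subset make it the only subset with positive cost. Hence every coreset keeps all $\binom{k+m}{m}$ of them.

**Capping.** Take pairs $\{o,a_i\}$ on a line, where $a_i>0$ and $o$ is a common remote point. Put one center at $0$ and another at distance $\beta$ from $o$. The $i$th pair is then at distance $\min\{a_i,\beta\}$. With suitable multiplicities, the choice of $\beta$ decides which of $\Omega(\log n)$ scales dominates the cost.

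### 1.2 Sets Coresets

The main theorem of Jubran et al. (2020, Theorem 4.2) gives a coreset of size
$$O\big((md\log n/\varepsilon)^2\,k^{m+4}\big).$$
It rests on a total sensitivity bound of $O(k)^{m+1}\log n$. Lotan et al. (2022) treated colored points and sets of lines, again with $O(\log^2n)$ sets for fixed parameters. We know of no smaller bound for $m\ge2$.

For points ($m=1$) and $z\ge1$, the optimal size is $\tilde\Theta(k\varepsilon^{-2}\min\{k^{z/(z+2)},\varepsilon^{-z}\})$. The upper bounds are due to Cohen-Addad et al. (2022a; 2022b) and Huang et al. (2024), and the matching lower bounds to Huang et al. (2024) and Hu et al. (2026).

This leaves the question: **what is the price of replacing points by sets?**

### 1.3 Main Contributions

For fixed $m\ge2$ and $k\ge 3$, the price is a factor of $k^{m-1}\log n$, up to logarithms of $k/\varepsilon$. Put
$$N=\binom{k+m}{m},\qquad \phi=\min\{k^{z/(z+2)},\varepsilon^{-z}\}.$$
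We provide:

**(i):** A coreset of size $N\phi\,\varepsilon^{-2}\log n\cdot(m\log(k/\varepsilon))^{O(1)}$ in every dimension. With an extra factor of $\log\log n$ in the size, it is computed in $O(dn\log n)$ time for fixed $k,m$. See Theorem 4.3.

**(ii):** A lower bound that matches (i) up to $(m\log(k/\varepsilon))^{O(1)}$ for $k\ge3$ and $m\ge2$, and an $\Omega(\log n)$ lower bound on the line for all $k,m\ge2$. See Theorem 5.1.

**(iii):** A total sensitivity bound of $O(Nm^z\log^{2z}N\cdot\log n)$ in every metric space. See Theorem 4.4.

**(iv):** For $k=1$, a coreset of size $O(m\varepsilon^{-2}\log^5(m/\varepsilon))$. See Theorem 4.5.

Thus the worst-case size for sets-$k$-means grows with $n$ exactly when $k,m\ge2$, and then it grows as $\Theta(\log n)$.

### 1.4 Novelty

**Algebraic certificates.** Like Jubran et al. (2020), and Varadarajan and Xiao (2012) before them, we peel the input into layers. The recursion of Jubran et al. loses a factor of order $k$ for each of the $m$ points. We replace it by a rank computation in dimension $O(N)$.

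This adapts the linear-algebra proofs of the two families theorem (Bollobás, 1965; Lovász, 1977; Frankl, 1982). The passage from a metric to a tree is the ball-growing argument of metric Ramsey theory (Bartal et al., 2005). Two features are new. One basis serves all distance scales. Also, a certified set has about $k/m$ witnesses rather than one, which gives the right power of $k$.

**Sampling from cells.** We group sets that are close in Hausdorff distance and sample uniformly from each group. The analysis uses chaining and cancellation of a cluster's common cost, as in Cohen-Addad et al. (2022a; 2022b) and Huang et al. (2024). It also uses greedy projections in the spirit of Sohler and Woodruff (2018). We count orderings of distances, so the loss need not be a power.

**Lifting.** Isolation and capping let one sets instance contain many independent copies of a hard point instance. The point instance that we lift is, up to scaling, that of Hu et al. (2026).

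## 2 Definitions

Let $(\mathcal X,D)$ be a metric space. An *$(n,m)$-set* $\mathcal P$ is a family of $n\ge2$ sets of $m$ points each. Our upper bounds allow repeated sets and repeated points, so they also cover sets of size at most $m$. A *query* is a non-empty set $C$ of at most $k$ points.

Write $D(P,C)=\min_{p\in P,c\in C}D(p,c)$, and let $H$ denote the Hausdorff distance. Then
$$|D(P,C)-D(P',C)|\le H(P,P').\tag{1}$$

**Definition 2.1 (Loss).** A *loss of exponent $z>0$* is a non-decreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(ax)\le a^z\ell(x)$ for all $a\ge1$ and $x\ge0$. For $\mathcal G\subseteq\mathcal P$, let $\operatorname{cost}(\mathcal G,C)=\sum_{P\in\mathcal G}\ell(D(P,C))$.

This covers the log-log Lipschitz losses of Jubran et al., including $x^z$ and the Huber loss. The definition implies
$$|x-x'|\le\eta\min\{x,x'\},\ \eta\le2\quad\Longrightarrow\quad|\ell(x)-\ell(x')|=O(\eta)\,\ell(\min\{x,x'\}).\tag{2}$$

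**Definition 2.2 (Coreset).** An *$\varepsilon$-coreset* is a subfamily $\mathcal S\subseteq\mathcal P$ with weights $w\ge0$ such that, for every query $C$,
$$\Big|\sum_{P\in\mathcal S}w(P)\,\ell(D(P,C))-\operatorname{cost}(\mathcal P,C)\Big|\le\varepsilon\operatorname{cost}(\mathcal P,C).$$
The *sensitivity* of $P$ is $\sup_C\ell(D(P,C))/\operatorname{cost}(\mathcal P,C)$, over the queries of positive cost.

**Definition 2.3 (Cell).** A *cell* is a non-empty subfamily $G\subseteq\mathcal P$. Its diameter under $H$ is $\rho(G)$, and $u(G,C)=\max_{P\in G}D(P,C)$.

**Notation.** Hidden constants depend only on $z$. We let $x_i(C)$ be the $i$th largest of the numbers $D(P,C)$, $P\in\mathcal P$. We fix
$$h=\lceil k/m\rceil,\quad t=64N,\quad L=32t,\quad g=\lceil32m\log_2^2(tm)\rceil,\quad\Delta=16g.$$
Since $k,m<N$, we have $\Delta=O(m\log^2N)$.

## 3 Cell Based Coreset

A cell that is far from the query, relative to its diameter, has almost constant cost. The next lemma shows that few samples suffice if every other cell carries only a small share of the cost.

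**Lemma 3.1.** There is a constant $\varepsilon_0=\varepsilon_0(z)>0$ for which the following holds. Let $\mathcal G$ be a disjoint union of at most $L_0$ cells in $\mathbb R^d$, each with exactly $b$ sets. Let $0<\varepsilon\le\varepsilon_0$, $\Lambda\ge2$ and $\kappa\ge1/k$, and assume that $\Lambda\ge1/\varepsilon$ or $\kappa\ge m/\Lambda^2$. Let $M(C)\ge\operatorname{cost}(\mathcal G,C)$ satisfy, for every query $C$ and cell $G$,
$$u(G,C)<\Lambda\rho(G)\quad\Longrightarrow\quad b\,\ell(u(G,C))\le\kappa M(C).\tag{3}$$
For $\delta\in(0,1)$, put
$$\gamma=\ln(k^2\kappa mL_0/\varepsilon),\qquad s=\lceil k\kappa\varepsilon^{-2}\gamma^3\ln(e/\delta)\rceil.$$
Draw $s$ independent uniform sets from every cell, each with weight $b/s$. With probability at least $1-\delta$, for every query $C$ the weighted cost of the sample is within $O(\varepsilon)M(C)$ of $\operatorname{cost}(\mathcal G,C)$.

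## 4 Coreset for Sets Clustering

We now partition an arbitrary input into layers to which Lemma 3.1 applies. All proofs are in the appendix.

### 4.1 Algorithms

**Overview and intuition behind Algorithm 1.** The algorithm certifies sets that are never the only ones far from a query. It arranges the points in a tree and labels the nodes by field elements. A set is encoded by the polynomial whose roots are the labels of its points. Having a point in a given node is then an affine condition on the coefficients. Being served by one of $k$ centers is a condition of degree $k$, which linear algebra can handle.

**Algorithm 1: CERTIFY**

*Input:* sets $Q_1,\dots,Q_t$ and radii $r_1,\dots,r_t\ge0$.

1. Build a binary tree whose root consists of all $tm$ point occurrences. A node $V$ of diameter $\delta_V=0$ is a leaf. Otherwise:
   - Choose $x\in V$ whose open ball of radius $\delta_V/2$ holds at most half of $V$.
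   - Let $B_i=\{y\in V:D(x,y)<i\delta_V/(2g+2)\}$, and choose $1\le i\le g$ with $|B_{i+1}|\le(tm)^{1/g}|B_i|$.
   - Delete $B_{i+1}\setminus B_i$. The children of $V$ are $B_i$ and $V\setminus B_{i+1}$.
2. Call an index $j$ *isolated* if $H(Q_i,Q_j)\ge\min\{r_i,r_j\}$ for all $i\ne j$. Call it *usable* if it is isolated and none of its points was deleted.
3. Fix a prime field of size between $100kmN$ and $200kmN$. Maintain a collection of *current* nodes with distinct labels in this field, initially just the root. Maintain also an index set $I$, initially empty. For usable $j$, let
$$f_j(X)=\prod_{p\in Q_j}(X-\text{label of the current node containing }p).$$
Let $v_j$ list all monomials of degree at most $k+h-1$ in the $m$ non-leading coefficients of $f_j$.
4. Give each internal node $V$ the key $\delta_V$, and each usable index $j$ the key $r_j$. Process them by non-increasing key, parents before children.
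   - An index becomes *active*.
   - A node is replaced by its children. One child inherits its label. The other gets an unused label for which $(v_j)_{j\in I}$ stays linearly independent.
   - After every event, add active indices to $I$ until $(v_j)_{j\in I}$ is a basis of the span of the active vectors.
5. Return the usable indices outside $I$. These are *certified*.

**Overview and intuition behind Algorithm 2.** Each round cuts the remaining sets into $L$ small Hausdorff balls. Most members of a random list of $t$ sets are then isolated, so most are certified. A set that is often certified in random company has many witnesses in the input, for every query. Such sets form the next layer.

**Algorithm 2: LAYERS**

*Input:* an $(n,m)$-set $\mathcal P$, an integer $k\ge1$ and $\delta\in(0,1/2]$.

Set $\mathcal R=\mathcal P$. While $\nu=|\mathcal R|\ge4L$, put $b=\lfloor\nu/(4L)\rfloor$ and do the following.

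1. For $a=1,\dots,L$, sample $O(L\log(n/\delta))$ uniform candidates from $\mathcal R_a=\mathcal R\setminus(\Gamma_1\cup\dots\cup\Gamma_{a-1})$. For each candidate, find its $4b$ nearest members of $\mathcal R_a$ under $H$. Let $\Gamma_a$ be the group with the smallest radius around its candidate. Call this radius $2r_a$, and give every $P\in\Gamma_a$ the radius $r(P)=r_a$.
2. Let $\Gamma=\bigcup_a\Gamma_a$. For each $P\in\Gamma$, run $O(\log(n/\delta))$ independent trials. A trial puts $P$ at a uniformly random position in a list with $t-1$ independent uniform members of $\Gamma$, and calls CERTIFY. *Accept* $P$ if its position is certified in at least $3/8$ of the trials.
3. From every $\Gamma_a$ with at least $b$ accepted sets, form a cell of exactly $b$ accepted sets. These cells are the next *layer*. Remove them from $\mathcal R$. Abort if fewer than $\nu/16$ sets were removed.

Return the layers and the final $\mathcal R$.

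### 4.2 Main Theorems

The first two lemmas hold in every metric space.

**Lemma 4.1.** Algorithm 1 uses $N^{O(1)}$ operations and distance evaluations, and certifies all but at most $t/8$ of the isolated indices. For every certified $i$ and every query $C$, at least $h$ indices $j\ne i$ satisfy
$$D(Q_j,C)\ge\min\{r_i,D(Q_i,C)\}/\Delta .$$

**Lemma 4.2.** Algorithm 2 uses $N^{O(1)}n\log(n/\delta)$ operations and distance evaluations. With probability at least $1-\delta$, it partitions $\mathcal P$ into fewer than $4L$ leftover sets and $J=O(\log n)$ layers. Layer $j$ consists of at most $L$ cells of exactly $b_j$ sets. Moreover, for every query $C$:

(a) every cell $G$ of layer $j$ satisfies $x_{hb_j}(C)\ge\min\{\rho(G),u(G,C)\}/(4\Delta)$;

(b) $\sum_{j}hb_j\,\ell(x_{hb_j}(C))=O(\operatorname{cost}(\mathcal P,C))$.

Combining Lemmas 3.1 and 4.2 gives our main result.

**Theorem 4.3.** Let $\mathcal P$ be an $(n,m)$-set in $\mathbb R^d$, let $k\ge1$ and $\varepsilon\in(0,1/4]$, and let $\ell$ be a loss of exponent $z$.

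(i) $\mathcal P$ has an $\varepsilon$-coreset of size
$$O\left(\binom{k+m}{m}\cdot\frac{\min\{k^{z/(z+2)},\varepsilon^{-z}\}}{\varepsilon^{2}}\cdot m^{z+1}\log^{2z+3}\!\frac N\varepsilon\cdot\log n\right).$$

(ii) For $\delta\in(0,1/2]$, an $\varepsilon$-coreset that is larger by a factor of $O(\log(2+\delta^{-1}\log n))$ can be computed, with probability at least $1-\delta$, in time $N^{O(1)}dn\log(n/\delta)$.

**Theorem 4.4.** In every metric space and for every loss of exponent $z$, the sensitivities of an $(n,m)$-set sum to $O(Nm^z\log^{2z}N\cdot\log n)$. Upper bounds with this sum can be read off a successful run of Algorithm 2.

### 4.3 A Single Center

Capping needs two centers. With only one, the dependence on $n$ disappears.

**Theorem 4.5.** Let $k=1$ and $\varepsilon\in(0,1/4]$. For every loss of exponent $z$, every $(n,m)$-set in $\mathbb R^d$ has an $\varepsilon$-coreset of size $O(m\varepsilon^{-2}\log^5(m/\varepsilon))$.

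## 5 Lower Bounds

**Theorem 5.1.** Let $\ell(x)=x^z$. There are constants $c,\varepsilon_1>0$, depending only on $z$, such that the following hold for every $m\ge2$.

(i) Let $k\ge3$, $\varepsilon\le\varepsilon_1$ and $n\ge(N/\varepsilon)^c$. There is an $(n,m)$-set in dimension $O(k+\log(1/\varepsilon))$ whose $\varepsilon$-coresets all have size
$$\Omega\left(\frac{N\phi\,\varepsilon^{-2}\log n}{m^5\log^7(k/\varepsilon)}\right).$$

(ii) Let $k\ge2$ and $n\ge N^c$. There is an $(n,m)$-set on the real line whose $\frac14$-coresets all have size $\Omega\big(\binom{k+m-3}{m-1}\log n\big)$.

In both cases the input sets can be taken distinct, each with $m$ distinct points.

Since $\log N\le m\log(k+1)$, Theorems 4.3(i) and 5.1(i) differ by a factor of $(m\log(k/\varepsilon))^{O(1)}$.

## 6 Conclusions and Open Problems

For fixed $m\ge2$ and $k\ge3$, we determined the optimal coreset size for Euclidean sets clustering up to logarithms of $k/\varepsilon$. The exact power of $m$ remains open. So does the optimal dependence on $\varepsilon$ when $k=2$, and on $k$ and $\varepsilon$ in fixed dimension. Our running time is polynomial in $N$, whereas that of Jubran et al. is linear in $k^m$. A construction with linear dependence on $N$ would be of interest.

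## A Proof of Lemma 3.1

Queries with $M(C)=0$ have no error, so we ignore them. Put
$$F_C(P)=\frac{b\,\ell(D(P,C))}{M(C)},\qquad y_G=\frac{b\,\ell(u(G,C))}{M(C)}.$$
Call $G$ *far* if $u(G,C)\ge\Lambda\rho(G)$, and *near* otherwise. By (1), every $P$ in a far cell has $D(P,C)\ge u(G,C)/2\ge\Lambda\rho(G)/2$. Together with (3), this gives
$$\sum_{G\text{ far}}y_G\le2^z,\qquad y_G\le\kappa\ \text{ for near }G.\tag{4}$$

**Symmetrization.** Let $P_1,\dots,P_S$ be the sample, where $S\le sL_0$. Let $P_i'$ be an independent uniform set from the cell of $P_i$. Define
$$Z=\sup_C\Big|\frac1s\sum_iF_C(P_i)-\frac{\operatorname{cost}(\mathcal G,C)}{M(C)}\Big|,$$
and define $Z'$ likewise from the $P'_i$. Both are bounded, by (4). Put
$$w_i=F_C(P_i)+F_C(P_i'),\qquad V=\sup_C\frac1s\sum_iw_i\le2+Z+Z'.$$
Let $q=\ln(e/\delta)$, and let $\sigma_i$ be independent uniform signs. Jensen's inequality and the symmetry of each pair give
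$$\|Z\|_q\le\Big\|\sup_C\Big|\frac1s\sum_i\sigma_i\big(F_C(P_i)-F_C(P_i')\big)\Big|\Big\|_q.\tag{5}$$

We show below that, once both samples are fixed, the $L_q$ norm over the signs is $O(\varepsilon)(1+V)$. It follows that $\|Z\|_q\le O(\varepsilon)(3+2\|Z\|_q)$, so $\|Z\|_q=O(\varepsilon)$ when $\varepsilon_0$ is small. The lemma then follows from $\Pr[Z>e\|Z\|_q]\le e^{-q}\le\delta$.

Fix both samples, and let $Y$ be the set of their at most $2Sm$ points.

**Simplifying a query.** Fix $C$ and $\alpha\in(0,1/8]$. Let $T$ consist of the $\lfloor1/(m\alpha^2)\rfloor$ far cells with the largest $y_G$, or of all far cells if there are fewer. By (4),
$$y_G\le2^zm\alpha^2\quad\text{for far }G\notin T.\tag{6}$$

For $c\in C$, let $p_0\in Y$ be nearest to $c$, and put $r=\|c-p_0\|$. Start with a set $U$ that contains $p_0$ and the points of one sampled set from each cell in $T$. Let $\Pi$ be the projection onto the affine hull of $U$. As long as some $p\in Y$ has
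$$|\langle p-\Pi p,c-\Pi c\rangle|>\alpha r\|p-\Pi p\|,$$
add $p$ to $U$. Each addition decreases $\|c-\Pi c\|^2$, which is at most $r^2$, by more than $\alpha^2r^2$. So at the end $|U|\le3\alpha^{-2}$.

Embed $\mathbb R^d$ in $\mathbb R^{d+1}$ and put $\tilde c=(\Pi c,\|c-\Pi c\|)$. For $p\in Y$,
$$\|p-\tilde c\|^2-\|p-c\|^2=2\langle p-\Pi p,c-\Pi c\rangle.$$
Since $r\le\|p-c\|$, we get
$$\big|\|p-\tilde c\|-\|p-c\|\big|\le2\alpha\|p-\Pi p\|.$$
The right side is at most $2\alpha\|p-p_0\|\le4\alpha\|p-c\|$. It is also at most $2\alpha\rho(G)$ if $p$ belongs to a set of a cell $G\in T$.

Let $\tilde C=\{\tilde c:c\in C\}$, $F=F_C$ and $\tilde F(P)=b\,\ell(D(P,\tilde C))/M(C)$. A sampled set in a far cell $G$ is at distance at least $\Lambda\rho(G)/4$ from both $C$ and $\tilde C$. By (1) and (2), sampled sets therefore satisfy:

- (A) $|\tilde F(P)-F(P)|=O(\alpha)F(P)$;
- (B) $|\tilde F(P)-F(P)|=O(\alpha/\Lambda)F(P)$ in the cells of $T$;
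- (C) $|F(P_i)-F(P'_i)|\le(c_1/\Lambda)(F(P_i)+F(P_i'))$ in far cells, and the same holds for $\tilde F$.

Here $c_1=c_1(z)$, and we may assume $c_1\varepsilon\le1$. Define
$$\psi(x,x')=\operatorname{sign}(x-x')\max\{0,\,|x-x'|-c_1\varepsilon(x+x')\}.$$
This function is 2-Lipschitz in each non-negative argument. Put $v_i=\psi(F(P_i),F(P'_i))$, and define $\tilde v_i$ from $\tilde F$ in the same way. Replacing the differences in (5) by $v_i$ changes the supremum by at most $c_1\varepsilon V$.

We claim that
$$v_i^2=O(\kappa)w_i,\qquad(v_i-\tilde v_i)^2=O(\alpha^2\kappa)w_i.\tag{7}$$
In a near cell, use $|v_i|\le w_i\le2\kappa$ and (A). In a far cell with $\Lambda\ge1/\varepsilon$, (C) gives $v_i=\tilde v_i=0$.

In the remaining case the cell is far and $\kappa\ge m/\Lambda^2$. Then $w_i=O(1)$ and $|v_i|,|\tilde v_i|=O(w_i/\Lambda)$, which proves the first bound. In a cell of $T$, the second bound follows from (B). Outside $T$, (6) gives $(v_i-\tilde v_i)^2=O(w_i^2/\Lambda^2)=O(m\alpha^2/\Lambda^2)w_i$. This proves (7).

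**Rounding and counting.** Obtain $\hat F$ by rounding $\sqrt{\tilde F}$ down to a multiple of $\alpha\sqrt\kappa$ and squaring. Then $|\hat F-\tilde F|\le2\alpha\sqrt{\kappa\tilde F}$. Put $v^\alpha_i=\psi(\hat F(P_i),\hat F(P'_i))$. By (7) and (A),
$$\|v\|_2=O(\sqrt{\kappa sV}),\qquad\|v-v^\alpha\|_2=O(\alpha\sqrt{\kappa sV}).\tag{8}$$

We count the vectors $v^\alpha$ as $C$ varies. There are $(2|Y|)^{O(k/\alpha^2)}$ choices for the at most $k$ sets $U$. Fix them. Then
$$\|p-\tilde c\|^2=\|p\|^2-2\langle p,\Pi c\rangle+\|\tilde c\|^2$$
is an affine function of $O(\alpha^{-2})$ parameters per center, namely $\|\tilde c\|^2$ and the coordinates of $\Pi c$ in the hull.

A collection of $A$ affine functions of $B$ variables has at most $(2A+1)^B$ sign patterns. Apply this to the pairwise differences of the squared distances. The numbers $D(P,\tilde C)$, for sampled $P$, then have at most $(2k|Y|)^{O(k/\alpha^2)}$ orderings.

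Along an ordering, $\hat F$ is monotone. It takes values in a fixed grid of $O(\sqrt k/\alpha)$ levels, since $\tilde F=O(\kappa+1)$ and $\kappa\ge1/k$. This leaves $(2S+1)^{O(\sqrt k/\alpha)}$ choices. Altogether, the logarithm of the number of vectors $v^\alpha$ is $O(k\alpha^{-2}(\gamma+\log q))$.

**Chaining.** Use $\alpha=1/8,1/16,\dots$, and stop at the first value that is at most $\varepsilon/\sqrt{k\kappa L_0}$. There are $O(\gamma)$ levels. Write $v$ as $v^{1/8}$, plus the increments $v^{\alpha}-v^{2\alpha}$, plus a remainder. By (8) and Cauchy–Schwarz, the remainder contributes $O(\varepsilon\sqrt V)$ to $\frac1s|\langle\sigma,v\rangle|$.

For a finite set $\mathcal A$ of vectors of norm at most $R$, Hoeffding's inequality and a union bound give
$$\Big\|\max_{a\in\mathcal A}|\langle\sigma,a\rangle|\Big\|_q=O\big(R\sqrt{q+\log|\mathcal A|}\big).$$
Each level, including the first, therefore contributes
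$$O\Big(\frac{\alpha\sqrt{\kappa sV}}s\sqrt{q+k\alpha^{-2}(\gamma+\log q)}\Big)=O\Big(\sqrt{\frac{k\kappa\gamma qV}s}\Big)=O\Big(\frac{\varepsilon\sqrt V}\gamma\Big).$$
The total is $O(\varepsilon)(V+\sqrt V)=O(\varepsilon)(1+V)$, as required. ∎

## B Main Theorems with Full Proofs

### B.1 Proof of Lemma 4.1

**The tree.** The open balls of radius $\delta_V/2$ around the endpoints of a diameter are disjoint, so $x$ exists. The index $i$ exists because $|B_1|\ge1$ and $|B_{g+1}|\le tm$. The two children are non-empty and at distance at least $\delta_V/(4g)$ from each other.

Charge the deleted points equally to the points of $B_i$. Each charge is at most $(tm)^{1/g}-1\le2\ln(tm)/g$. Since $|B_i|\le|V|/2$, a point is charged at most $\log_2(tm)$ times. So at most $2tm\log_2^2(tm)/g\le t/16$ points are deleted.

**The basis.** Since $h-1\le k/m$, the vectors $v_j$ have dimension
$$\binom{k+h-1+m}m\le N\Big(1+\frac{h-1}k\Big)^m\le eN\le t/16 .$$
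Hence $|I|\le t/16$, and at most $t/8$ isolated indices are not certified.

We check that Step 4 can always find a label. Treat the new label as a variable. If it equals the parent's label, the vectors $(v_j)_{j\in I}$ do not change. So one of their maximal minors is a non-zero polynomial in this variable, of degree at most $|I|\cdot2k\cdot m\le2ekmN$. At most $tm=64mN$ labels are in use. Thus some unused field element is not a root. Trying all elements takes $N^{O(1)}$ operations, as do the other steps.

**The witnesses.** Let $i$ be certified, let $C$ be a query, and put $\rho=\frac12\min\{r_i,D(Q_i,C)\}$. If $\rho=0$, all $t-1\ge h$ other indices qualify. Otherwise, consider the state after all keys that are at least $\rho$ have been processed.

In this state, the current nodes have diameter less than $\rho$. Any two of them are at distance at least $\rho/(4g)$, since their lowest common ancestor has diameter at least $\rho$. The index $i$ is active and not in $I$, and $v_i$ lies in the span of $(v_j)_{j\in I}$.

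Suppose that at most $h-1$ indices $j\in I$ have $D(Q_j,C)\ge\rho/(8g)=2\rho/\Delta$. We define affine functions on the space of monic polynomials of degree $m$, none of which vanishes at $f_i$.

- For each such $j$, isolation gives $H(Q_i,Q_j)\ge\rho$. So $Q_i$ and $Q_j$ do not meet the same collection of current nodes, and $f_i\ne f_j$. Take an affine function that vanishes at $f_j$ but not at $f_i$.
- For $c\in C$, the open ball of radius $\rho/(8g)$ around $c$ meets at most one current node. If it meets one, with label $\xi$, take the function $f\mapsto f(\xi)$. That node contains no point of $Q_i$, as otherwise $D(Q_i,C)<2\rho$. Hence $f_i(\xi)\ne0$.

For every $j\in I$, one of these functions vanishes at $f_j$. Their product has degree at most $k+h-1$, so it is a linear functional of the monomial vector. It vanishes at $v_j$ for all $j\in I$ but not at $v_i$, a contradiction. ∎

### B.2 Proof of Lemma 4.2

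Consider one round, and note that $\nu/(8L)\le b\le\nu/(4L)$.

**Most sets are isolated.** Let $r_a^*$ be the smallest radius of a closed $H$-ball that is centered at a member of $\mathcal R_a$ and contains at least $4b$ members of $\mathcal R_a$. A candidate falls in such an optimal ball with probability at least $1/(2L)$. Its own radius is then at most $2r_a^*$. By a union bound, with probability at least $1-\delta/2$ we have $r_a\le r_a^*$ in all steps of all rounds. Assume this.

For $P\in\Gamma_a$, fewer than $4b$ members of $\Gamma_a\cup\dots\cup\Gamma_L$ are at distance less than $r_a$ from $P$. So at most $8b|\Gamma|$ ordered pairs have $H(P,P')<\min\{r(P),r(P')\}$. This is a fraction $2/L$ of all pairs. In a list of $t$ independent uniform members of $\Gamma$, the expected fraction of non-isolated indices is thus at most $2t/L=1/16$.

**Progress.** Let $\pi(P)$ be the probability that a trial certifies $P$. By Lemma 4.1, the average of $\pi$ over $\Gamma$ is at least $13/16$. Hence $\pi\ge1/2$ on at least $5/8$ of $\Gamma$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all rounds accept every set with $\pi\ge1/2$ and no set with $\pi\le1/4$. Assume this too.

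If a fraction $f$ of the groups $\Gamma_a$ yield a cell, then $5/8\le f+(1-f)/4$, so $f\ge1/2$. The layer therefore has at least $Lb/2\ge\nu/16$ sets. This gives $J=O(\log n)$. A round takes $N^{O(1)}\nu\log(n/\delta)$ operations, and the values of $\nu$ sum to $O(n)$.

**Proof of (a).** Let $G\subseteq\Gamma_a$ be a cell, and let $P\in G$ attain $u(G,C)$. Let $\beta$ be the fraction of sets $Q\in\Gamma$ with
$$D(Q,C)\ge\min\{r_a,u(G,C)\}/\Delta.$$
By Lemma 4.1, a trial that certifies $P$ has at least $h$ such sets among its random entries. Markov's inequality gives $1/4<\pi(P)\le t\beta/h$. Hence $\beta|\Gamma|\ge hbL/t\ge hb$. Now use $\rho(G)\le4r_a$.

**Proof of (b).** By monotonicity,
$$hb_j\,\ell(x_{hb_j})\le2\sum_{hb_j/2<i\le hb_j}\ell(x_i).$$
A fixed $i$ occurs on the right only in rounds with $4Li/h\le\nu<16Li/h$. Each round multiplies $\nu$ by at most $15/16$, so there are $O(1)$ such rounds. Summing over $j$ proves (b). ∎

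### B.3 Proof of Theorem 4.3

It suffices to obtain error $O(\varepsilon)$ for $\varepsilon\le\min\{\varepsilon_0,1/4\}$, and then rescale $\varepsilon$ by a constant. Take layers $\mathcal G_1,\dots,\mathcal G_J$ as in Lemma 4.2, and keep the leftover sets with weight 1. Put
$$\Lambda=\min\{2k^{1/(z+2)},1/\varepsilon\},\qquad\kappa=(4\Delta\Lambda)^z\,\frac mk,$$
$$M_j(C)=\operatorname{cost}(\mathcal G_j,C)+hb_j\,\ell(x_{hb_j}(C)).$$
Clearly $\Lambda\ge2$ and $\kappa\ge1/k$. If $\Lambda<1/\varepsilon$, then $\Lambda^{z+2}\ge k$, and so $\kappa\ge m/\Lambda^2$.

Suppose a cell $G$ of layer $j$ has $u=u(G,C)<\Lambda\rho(G)$. Lemma 4.2(a) gives $u\le4\Delta\Lambda\,x_{hb_j}(C)$. Since $hm/k\ge1$,
$$b_j\ell(u)\le(4\Delta\Lambda)^z\,b_j\,\ell(x_{hb_j}(C))\le\kappa M_j(C).$$
So Lemma 3.1 applies to every layer, with $L_0=L$ and $\gamma=O(\log(N/\varepsilon))$. If it succeeds on all layers, Lemma 4.2(b) bounds the total error by
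$$O(\varepsilon)\sum_jM_j(C)=O(\varepsilon)\operatorname{cost}(\mathcal P,C).$$

**(i):** Use failure probability $1/2$, and fix a successful sample for each layer separately. Each has size at most
$$Ls=O\big(Nm\Delta^z\Lambda^z\varepsilon^{-2}\log^3(N/\varepsilon)\big).$$
Substitute $\Lambda^z=O(\phi)$, $\Delta=O(m\log^2N)$ and $J=O(\log n)$.

**(ii):** Run Algorithm 2 with $\delta/2$, and sample each layer with failure probability $\delta/(2J)$. A layer with $b_j\le s$ is kept whole, so the sampling takes $O(n)$ time. A distance evaluation takes $O(d)$ time. ∎

### B.4 Proof of Theorem 4.4

Let $P$ lie in a cell $G$ of layer $j$, and put $u=u(G,C)$. If $u\ge2\rho(G)$, then all $b_j$ sets of $G$ are at distance at least $u/2$ from $C$. Otherwise, by Lemma 4.2(a), at least $b_j$ input sets are at distance at least $u/(8\Delta)$.

Hence the sensitivity of $P$ is at most $(8\Delta)^z/b_j$. Leftover sets have sensitivity at most 1. The sum is at most $(8\Delta)^zLJ+4L$. ∎

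## C Proof of Theorem 4.5

We may assume $z\ge1$, since a loss of smaller exponent also has exponent 1. Again it suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$.

The function $\ell^{1/z}$ is non-decreasing, and $\ell^{1/z}(x)/x$ is non-increasing, so $\ell^{1/z}$ is subadditive. Thus $D'(p,c)=\ell(\|p-c\|)^{1/z}$ satisfies the triangle inequality. Put
$$D'(P,c)=\min_{p\in P}D'(p,c),\qquad\Phi(c)=(\operatorname{cost}(\mathcal P,c)/n)^{1/z}.$$
By Minkowski's inequality, $\Phi(c')\le\Phi(c)+D'(c,c')$.

**Anchors.** By Markov's inequality, the ball $B_p=\{x:D'(x,p)\le2\Phi(p)\}$ meets at least half of the input sets. Scan the input points by increasing $\Phi$, and put $p$ in $A$ if $B_p$ is disjoint from the balls chosen so far. A set meets at most $m$ disjoint balls, so $|A|\le2m$.

For any $c$, some input point $p$ has $D'(p,c)\le\Phi(c)$, and hence $\Phi(p)\le2\Phi(c)$. Some $a\in A$ has $\Phi(a)\le\Phi(p)$ and $B_a\cap B_p\ne\emptyset$. Therefore
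$$\Phi(a)\le2\Phi(c),\qquad D'(a,c)\le9\Phi(c).\tag{9}$$

Let $\sigma(P)=1+\sum_{a\in A}(D'(P,a)/\Phi(a))^z$, where $0/0=0$. Then $\sum_P\sigma(P)\le3mn$, and (9) gives
$$D'(P,c)^z\le11^z\sigma(P)\operatorname{cost}(\mathcal P,c)/n.\tag{10}$$

**Outer sets.** At most $\varepsilon^zn$ sets have $\sigma(P)>3m\varepsilon^{-z}$. By Carathéodory's theorem, at most $2m+1$ of them, with non-negative weights, preserve exactly their number and their total cost at each $a\in A$.

For $x,y\ge0$ we have $|x^z-y^z|=O(\varepsilon y^z+\varepsilon^{1-z}|x-y|^z)$. This follows from the mean value theorem, treating $|x-y|\le\varepsilon y$ and its complement separately. With $a$ as in (9),
$$|D'(P,c)^z-D'(P,a)^z|=O\big(\varepsilon D'(P,a)^z+\varepsilon^{1-z}\Phi(c)^z\big).$$
Sum this over the outer sets, and over their weighted replacement. The error at $c$ is
$$O\big(\varepsilon\operatorname{cost}(\mathcal P,a)+\varepsilon n\Phi(c)^z\big)=O(\varepsilon)\operatorname{cost}(\mathcal P,c).$$

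**Inner sets.** Partition the other sets into $J=O(\log(m/\varepsilon))$ non-empty cells $G_j$ according to $2^j\le\sigma(P)<2^{j+1}$. Then $|G_j|\le3mn2^{-j}$, so (10) gives
$$|G_j|\,\ell(u(G_j,c))\le6\cdot11^zm\operatorname{cost}(\mathcal P,c).$$
Apply Lemma 3.1 to each cell alone, with $L_0=1$, $\Lambda=2$, $\delta=1/2$, $\kappa=6\cdot11^zmJ$ and
$$M(c)=\operatorname{cost}(G_j,c)+\operatorname{cost}(\mathcal P,c)/J.$$
Fix a successful sample for each cell. Each has size $O(mJ\varepsilon^{-2}\log^3(m/\varepsilon))$, and the errors sum to $O(\varepsilon)\operatorname{cost}(\mathcal P,c)$. ∎

## D Lower Bounds

A *test* for a finite set $X\subset\mathbb R^d$ is a pair $(C_0,\beta)$. It charges each $x\in X$ the amount $\min\{D(x,C_0),\beta\}^z$, where $D(x,\emptyset)=\infty$.

Call $X$ *$(k_0,R,\Sigma,\varepsilon)$-hard* if it has a finite family of tests with these properties:

- $|C_0|\le k_0$ and $1\le\beta\le R$, and all points of $X$ and $C_0$ have norm at most $R$.
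- Every charge is at least 1.
- Every weighting of $X$ that preserves the total charge of each test within $1\pm2\varepsilon$ has at least $\Sigma$ non-zero weights.

### D.1 From Points to Sets

**Lemma D.1.** Let $X\subset\mathbb R^d$ be $(k_0,R,\Sigma,\varepsilon)$-hard, where $\varepsilon\le1/2$. Let $m\ge2$ and $k'=k-k_0-2\ge0$. Put
$$\omega=\lceil16(4R)^z/\varepsilon\rceil,\qquad J=\Big\lfloor\log_\omega\frac n{N|X|}\Big\rfloor.$$
If $J\ge1$, there is an $(n,m)$-set in $\mathbb R^d$ whose $\varepsilon$-coresets all have at least $\binom{k'+m-1}{m-1}J\Sigma$ sets.

*Proof.* Let $\zeta=\omega^{2/z}>2$, and fix a vector $o$ of norm $3R$. Choose a set $O$ of $k'+m-1$ *sites*, at distance at least $20R\zeta^J$ from each other and from the origin.

For each $(m-1)$-subset $A\subseteq O$ and each $1\le i\le J$, the *group* $(A,i)$ consists of $\omega^{J-i}$ copies of
$$A\cup\{\zeta^i(x+o)\}$$
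for every $x\in X$. There are at most $N|X|\omega^J\le n$ sets in total. Complete the input with sets that contain the origin.

For a group $(A,i)$ and a test $(C_0,\beta)$, use the following at most $k$ centers:

- the sites in $O\setminus A$;
- the origin;
- one point at distance $\zeta^i\beta$ from a site of $A$;
- the points $\zeta^i(C_0+o)$.

The padding sets and all groups $(A',i')$ with $A'\ne A$ cost zero. In group $(A,i)$, a copy for $x$ is at distance exactly $\zeta^i\min\{D(x,C_0),\beta\}$, because $\|x+o\|\ge2R>\beta$. This group therefore costs $\omega^{J+i}$ times the total charge, which is at least $W=\omega^{J+i}|X|$.

A set in a group $(A,i')$ is at distance at most $4R\zeta^{\min\{i,i'\}}$. So the other groups cost at most
$$(4R)^zW\sum_{i'\ne i}\omega^{-|i-i'|}\le4(4R)^zW/\omega\le\varepsilon W/4.\tag{11}$$

Consider an $\varepsilon$-coreset. The query built from $(\emptyset,1)$ shows that its weight on any group is at most $(1+\varepsilon)(1+\varepsilon/4)<2$ times the size of that group. By the calculation in (11), in each of our queries the coreset pays at most $\varepsilon W/2$ outside the selected group.

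Its relative error on the selected group is therefore at most $\varepsilon(1+\varepsilon/4)+\varepsilon/2<2\varepsilon$. Merge the weights of copies and divide by $\omega^{J-i}$. By hardness, the coreset has at least $\Sigma$ sets in each group.

Finally, the copies can be made distinct by slightly moving their non-site points. We used finitely many queries. In them, the zero distances of the copies come from sites and do not change. The positive distances change by factors arbitrarily close to 1, which the strict inequalities absorb. ∎

### D.2 A Hard Point Set

The point set below, and the use of four-wise independent signs, are from Hu et al. (2026), who build on Huang et al. (2024). We give a proof with different queries, since we need bounded coordinates and a one-center case.

**Lemma D.2.** There is a constant $c_2=c_2(z)\in(0,1]$ for which the following holds. Let $q,Q,B\ge1$ be integers, and put $\lambda=q^{1/(z+2)}$ and $E=\lceil3\log_2B\rceil+2$. Suppose that
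$$\varepsilon\lambda E^3\sqrt B\le c_2.\tag{12}$$
Then there is a set $X$ of $Qq^2B$ points in dimension $O(q+E)$ that is $(2qQ,\,20Q\lambda E,\,|X|/4,\,\varepsilon)$-hard. If $q=Q=1$, the first parameter can be reduced to 1.

*Proof.* **Points.** Choose a set $\mathcal B$ of $B$ vectors in $\{0,1\}^{E-1}$ such that any at most four of them are linearly independent over $\mathbb F_2$. This can be done greedily, as each step excludes at most $B^3<2^{E-1}$ vectors.

Put $\mu=2\lambda E$. One copy of the instance consists of the points
$$p_{j,l,x}=(\mu e_j,\ e_l,\ x,\ \mathbf 1-x,\ 0),\qquad 1\le j,l\le q,\quad x\in\mathcal B.$$
They have squared norm $\mu^2+E$. We call $j$ the *cluster* and $(j,l)$ the *block* of such a point. Let $X$ consist of $Q$ copies, spaced $10\mu$ apart along an axis.

**Tests.** Put $a=\lfloor\lambda^2\rfloor$, so that $a\le q\le2a\lambda^z$. Choose $v\in\{0,1\}^{E-1}$. In each copy, choose a set $T$ of $a$ *active* clusters, and numbers $\tau_{jl}\in\{0,\dots,E\}$ for $j\in T$. In the coordinates of that copy, open the centers
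$$(\mu e_j,0,0,0,0)\ \ (j\notin T),\qquad c^*=(0,0,\lambda v,0,*),$$
$$c_l=\Big(\sum_{j\in T}\frac{\tau_{jl}}{2E}e_j,\ \lambda Ee_l,\ 0,\ 0,\ *\Big)\ \ (1\le l\le q).$$
Choose the last coordinates so that $\|c^*\|^2=\mu^2$ and $\|c_l\|^2=\mu^2+2\lambda E$. This is possible since $\lambda^2E\le\mu^2$ and $a/4+\lambda^2E^2\le\mu^2$. There are at most $2q$ centers per copy. Take $\beta=2\mu$.

Let $K=2\mu^2+E$. An active point $p_{j,l,x}$ has squared distance $K-2\lambda\langle x,v\rangle$ to $c^*$, and $K-2\lambda\tau_{jl}$ to $c_l$. Its squared distance to every other center is at least $K$. So its charge is
$$\Psi(\max\{\langle x,v\rangle,\tau_{jl}\}),\qquad\text{where }\Psi(y)=(K-2\lambda y)^{z/2}.$$
Inactive points are charged $E^{z/2}$.

On $[0,E]$ we have $\mu^2\le K-2\lambda y\le3\mu^2$. Hence every charge is at least 1, and the total charge is $O(QaqB\mu^z)$. Also, $\Psi(\theta)-\Psi(\theta+1)=\Omega(\lambda\mu^{z-2})$ for integers $0\le\theta<E$.

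If $q=Q=1$, the center $c_1$ is at the same distance from all points. We can drop it and use that distance as $\beta$, which leaves one center.

**Small supports fail.** Let $w$ have fewer than $|X|/4$ non-zero weights. In each copy, activate the $a$ clusters with the fewest non-zero weights. Then at least half of the $Qaq$ active blocks have at most $B/2$ non-zero weights.

In an active block, put $\eta_x=w(p_{j,l,x})-1$ and
$$Y=\sum_{x\in\mathcal B}\eta_x(-1)^{\langle x,v\rangle}.$$
For uniform $v$, the signs are four-wise independent. So $\mathbb EY^2=\|\eta\|_2^2$ and $\mathbb EY^4\le3\|\eta\|_2^4$, and Hölder's inequality gives $\mathbb E|Y|\ge\|\eta\|_2/\sqrt3$. This is at least $\sqrt{B/6}$ for at least half of the active blocks. Fix $v$ such that the sum of $|Y|$ over the active blocks is $\Omega(Qaq\sqrt B)$.

In each active block, let $S(\theta)=\sum_{x:\langle x,v\rangle\le\theta}\eta_x$. Since
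$$Y=\sum_{\theta=0}^{E-1}(-1)^\theta\big(S(\theta)-S(\theta-1)\big),$$
some $\theta\in\{0,\dots,E-1\}$ has $|S(\theta)|\ge|Y|/(2E)$. Switching $\tau_{jl}$ from $\theta+1$ to $\theta$ changes the signed error of this block by $(\Psi(\theta)-\Psi(\theta+1))S(\theta)$. It changes no other charge.

Form two tests that use these two values in each active block, ordered so that all the changes have the same sign. Their errors differ by $\Omega(\lambda\mu^{z-2}Qaq\sqrt B/E)$. One of them therefore has relative error $\Omega(1/(\lambda E^3\sqrt B))$. By (12), this exceeds $2\varepsilon$ if $c_2$ is small enough. ∎

### D.3 Proof of Theorem 5.1

**(i):** Let $\varepsilon_1=c_2/8$, and put
$$k_0=1+\Big\lfloor\frac{k-3}m\Big\rfloor,\quad q=\max\Big\{1,\Big\lfloor\min\Big\{\frac{k_0}2,\Big(\frac{\varepsilon_1}\varepsilon\Big)^{z+2}\Big\}\Big\rfloor\Big\},\quad Q=\max\Big\{1,\Big\lfloor\frac{k_0}{2q}\Big\rfloor\Big\}.$$
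Then $k_0\ge k/(3m)$, $qQ\ge k_0/4$ and $\lambda^z=\Omega(\phi/m)$. The tests of Lemma D.2 use at most $k_0$ centers; for $k_0=1$ this is its one-center case.

Since $\varepsilon\lambda\le\varepsilon_1$, condition (12) holds for $B=1$. Take the largest $B$ for which it holds. Then $B\le\varepsilon^{-2}$, and maximality gives $B=\Omega\big((\varepsilon\lambda)^{-2}\log^{-6}(1/\varepsilon)\big)$. Using $q=\lambda^{z+2}$,
$$\Sigma=\frac{Qq^2B}4=\Omega\Big(\frac{k_0\lambda^z}{\varepsilon^2\log^6(1/\varepsilon)}\Big)=\Omega\Big(\frac{k\phi}{m^2\varepsilon^2\log^6(1/\varepsilon)}\Big).$$

The quantities $R$, $|X|$ and $\omega$ are at most $(k/\varepsilon)^{O(1)}$. So for $n\ge(N/\varepsilon)^c$ and a large enough $c$,
$$J=\Omega(\log n/\log(k/\varepsilon)).$$

Finally, $k'=k-k_0-2\ge(1-1/m)(k-3)$. Since $k+m\le km$,
$$\binom{k'+m-1}{m-1}\ge\frac1e\binom{k+m-4}{m-1}\ge\frac Ne\cdot\frac{mk(k-1)(k-2)}{(k+m)^4}=\Omega\Big(\frac N{km^3}\Big).$$
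By Lemma D.1, every $\varepsilon$-coreset has size at least the product of these three bounds.

**(ii):** The set $X=\{0\}\subset\mathbb R$, with the single test $(\emptyset,1)$, is $(0,1,1,1/4)$-hard. Apply Lemma D.1 with $k'=k-2$. Here $\omega$ is a constant, so $J=\Omega(\log n)$ for $n\ge N^c$. ∎
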